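\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\txi}{\widetilde\xi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\se}{\mathrm{se}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Inference for IV-LASSO\\ and Other Learned Instruments}
\author{Claude}
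\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrument fitted to the sample is correlated with the errors. Under heterogeneous treatment effects, it also determines which average effect is estimated. The general route to exact inference on that effect has been to divide the sample information between the two stages. We show that this division is unnecessary. In a Gaussian reduced form with unrestricted means and any known covariance, we perturb the data only along the fitted instruments, which are themselves computed from the perturbed data. Conditioning on this fixed point gives confidence sets with exact finite-sample coverage for the effect and for the strength of the instrument. Coverage holds for the LASSO and every other Lipschitz first stage, without sparsity or strong identification, and after any search over a list of candidates. We bound the cost of the perturbation to each stage and give conditions under which it vanishes. In a many-instrument design, no valid interval is asymptotically shorter. A smoothing step extends the method to arbitrary algorithms. For homoskedastic IV-LASSO, we also derive the exact conditional distribution of the unperturbed estimator.
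\end{abstract}

\section{Introduction}\label{sec:intro}

A researcher who builds an instrument with the LASSO, as in \citet{BCCH}, must eventually report a confidence interval. \citet{MNS} document that the conventional interval can include or exclude zero depending on the dictionary and the penalty. They give a rule for choosing these inputs by approximate mean squared error (AMSE) in a sparse, strongly identified Gaussian model with a constant treatment effect. Outside that model, inference meets four difficulties at once. The fitted instrument is correlated with the errors, it may be weak, and it has been picked from a list after looking at the data. Finally, different instruments identify different averages of heterogeneous effects \citep{IA}, so the estimand is itself learned from the sample. Can one use the whole sample to learn an instrument and still make exact inference on the effect it identifies?

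Existing exact methods give up part of this goal. The tests of \citet{AR}, \citet{Kleibergen}, and \citet{Moreira} are robust to weak identification, and Moreira's conditioning argument accommodates any first stage. Their null hypothesis, however, is that \emph{every} instrument identifies the same effect. Sample splitting \citep{AK} and data fission \citep{RY,Leiner} allow for heterogeneity. They spend one share of the information on learning and the remaining share on inference. With many instruments, neither share can be negligible, and the loss is of first order.

This paper answers the question affirmatively. We add random noise to the data in only two directions per candidate, both determined by that candidate's fitted instrument. The fitted instruments are computed from the \emph{perturbed} data, so the perturbation is the solution of a fixed-point equation. The researcher may use the resulting working copy to select, average, or pretest the candidates in any way. Given the copy, the instruments are fixed and the original data lie on a known low-dimensional plane. Their density on this plane is explicit, and it involves the unknown means only through the numerators and denominators of the candidates' estimands. Theorem~\ref{thm:exact} turns this density into confidence sets with exact conditional coverage. There is no condition on the dictionaries, the penalties, the strength of identification, or the form of heteroskedasticity and dependence.

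The remaining results show that exactness is inexpensive. Theorem~\ref{thm:copy} bounds the Kullback--Leibler divergence between the copy and the data, so that guarantees proved for a first stage or a selection rule carry over to the copy. Theorem~\ref{thm:normal} gives the precision of the exact set. For a homoskedastic LASSO first stage, its squared standard error is asymptotically $1+\rho^2/F$ times the one obtained by applying the same instrument to a fresh sample of the same size. Here $\rho$ is the degree of endogeneity and $F$ is a first-stage $F$ statistic. Theorem~\ref{thm:lower} shows that, in a many-instrument design, no interval with even asymptotic coverage can improve on this factor.

The construction grew out of an identity of \citet{MNS}. They show that the effective dimension $d$ of the LASSO enters the second moment of the IV numerator exactly through $d^2+d$, with no further charge for variable selection. Proposition~\ref{prop:lasso} explains this identity. Moving the endogenous variable along the LASSO fit leaves the direction of the fit unchanged, and the conditional density along that ray is a Gaussian density times the $(d-1)$th power of the length of the fit. This invariance is lost with heteroskedastic errors or a general first stage. The fixed point supplies a substitute for it.

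Two limits should be kept in mind. Exact coverage requires Gaussian errors with known covariance, as in the finite-sample theory of \citet{Moreira}. Also, the target is the effect identified by the instrument actually used. It equals the structural coefficient when effects are constant, and otherwise it is random, as it is after sample splitting.

The closest earlier results concern selective inference. \citet{Yang} obtain exact inference along the direction of a projection onto a selected subspace. \citet{TLT} obtain a pivot, which also contains a determinant, for the mean at the maximizer of a Gaussian process. Proposition~\ref{prop:lasso} is a relative of both. These papers use the geometry of a particular optimization problem, whereas Theorem~\ref{thm:exact} needs only a Lipschitz bound. The polyhedral and randomized methods of \citet{Lee}, \citet{TianTaylor}, and \citet{PFT} treat contrasts that are fixed once a discrete model has been selected, which a fitted instrument is not. \citet{TianHarris} use changes of variables for randomized convex programs, and \citet{BKT} apply such methods to a constant IV coefficient. The density formula for a nonlinear shift of a Gaussian vector is classical; see \citet{Ramer}. To our knowledge, its use with a self-referential random shift to make a learned contrast conditionally fixed is new.

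Our analysis also relates to asymptotic inference with many or machine-learned instruments \citep{Bekker,MS}, including work that allows heterogeneous effects \citep{EK,Yap,Yu} and the recent preprint arXiv:2612.42488. The statistic that approximates our pivot in Theorem~\ref{thm:normal} has the Stein-corrected form studied by \citet{BZ21,BZ23}. Our coverage statement does not rely on that approximation.

Section~\ref{sec:model} describes the model and the working copy. Section~\ref{sec:results} gives the main results, and Section~\ref{sec:many} contains the comparison with sample splitting and the lower bound. All proofs appear in the appendix.

\emph{Notation.} We write $[J]:=\{1,\dots,J\}$. The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices, and $\norm\cdot_F$ is the Frobenius norm. The standard normal distribution function is $\Phi$, and $z_\alpha:=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$.

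\section{Model and Setup}\label{sec:model}

We condition on the instruments and work with the reduced form. The outcome $y\in\R^n$ and the endogenous variable $x\in\R^n$ have means $\Gamma$ and $\Pi$. Their coordinates may be individual observations, cell averages, or estimated reduced-form coefficients.

\begin{assumption}[Gaussian Reduced Form]\label{as:gauss}
The vector $\xi:=(y',x')'$ is distributed as $N(m,\Sigma)$, where $m:=(\Gamma',\Pi')'\in\R^{2n}$ is unrestricted and $\Sigma$ is known and positive definite.
\end{assumption}

The linear IV model is the special case $\Gamma=\beta\Pi$. We call the model homoskedastic if $\Sigma=\Omega\otimes I_n$ for a $2\times2$ matrix $\Omega$. For $a\in\R^2$, write
\[
 \xi_a:=a_1y+a_2x,\qquad m_a:=\E[\xi_a],\qquad
 \Sigma_a:=\Var(\xi_a),\qquad M_a:=\Cov(\xi,\xi_a).
\]
The $2n\times n$ matrix $M_a=\Sigma(a\otimes I_n)$ is linear in $a$, and $\norm a_\Sigma:=\norm{M_a}$ is a norm on $\R^2$.

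\subsection{Candidate First Stages and the Estimand}

An instrument $w\in\R^n$ with $w'\Pi\ne0$ identifies
\begin{equation}
 \beta(w):=\frac{w'\Gamma}{w'\Pi},
\end{equation}
and its strength is $w'\Pi/\norm w$. Neither quantity changes when $w$ is multiplied by a positive constant. The researcher prespecifies $J$ candidate rules for turning data into an instrument.

\begin{assumption}[Lipschitz Candidates]\label{as:lip}
For each $c\in[J]$, the map $w_c:\R^{2n}\to\R^n$ is one-Lipschitz.
\end{assumption}

Any Lipschitz rule can be rescaled to meet this condition. The leading example is a \emph{convex first stage},
\begin{equation}\label{eq:convex}
 \mu_c(x):=Z_c\widehat\pi_c,\qquad
 \widehat\pi_c\in\argmin_\pi\left\{\tfrac12\norm{x-Z_c\pi}^2+\mathrm{pen}_c(\pi)\right\},
\end{equation}
where $Z_c$ is any dictionary and $\mathrm{pen}_c$ is a convex penalty for which the minimum is attained. This covers least squares, the LASSO, ridge, the elastic net, and the group LASSO. The fit $\mu_c$ is one-Lipschitz and is the gradient of a convex function. Its Jacobian $P_c$ therefore exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. We call $d_c:=\tr(P_c)$ the effective dimension. For the LASSO, $P_c$ is an orthogonal projection, and $d_c$ is the number of selected instruments when the solution is unique \citep{TT}. For a radius $R>0$, we use the truncated fit
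\begin{equation}\label{eq:trunc}
 w_c(\xi):=\frac{R\,\mu_c(x)}{\max\{R,\norm{\mu_c(x)}\}}.
\end{equation}
It is the projection of $\mu_c(x)$ onto a ball, so it is one-Lipschitz and has the same estimand as $\mu_c(x)$.

\subsection{The Working Copy}

Fix $\kappa\in(0,1/2]$. Independently of the data and of each other, draw $\omega_1,\dots,\omega_J$ uniformly from
\[
 \mathcal D:=\{a\in\R^2:\norm a_\Sigma\le\kappa/J\}.
\]
The \emph{working copy} $\txi=(\widetilde y',\widetilde x')'$ is the solution of
\begin{equation}\label{eq:copy}
 \txi=\xi+\sum_{c\in[J]}M_{\omega_c}w_c(\txi).
\end{equation}
The right-hand side is a contraction with modulus $\kappa$. The solution is therefore unique, and repeated refitting converges to it geometrically. It is essential that $w_c$ is evaluated at $\txi$, since the directions of the perturbation must be known once we condition on the copy.

The researcher now examines the copy and chooses weights $\gamma=\gamma(\txi)\in\R^J$ with $\sum_c|\gamma_c|=1$. The rule $\gamma(\cdot)$ may be any Borel function, and the method uses only its realized value. A coordinate vector selects one candidate, for example by cross-validation or by the AMSE criterion of \citet{MNS}. Other weights average candidates. The final instrument and the corresponding combination of Jacobians are
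\[
 w:=\sum_{c\in[J]}\gamma_cw_c(\txi),\qquad
 G:=\sum_{c\in[J]}\gamma_cG_c,\qquad G_c:=Dw_c(\txi)\in\R^{n\times2n}.
\]
These Jacobians exist almost surely because, as the appendix shows, $\txi$ has a density.

\section{Main Results}\label{sec:results}

We first construct the exact confidence sets (Theorem~\ref{thm:exact}) and then bound the cost of the perturbation to each stage (Theorems~\ref{thm:copy} and~\ref{thm:normal}). The last two subsections treat homoskedastic IV-LASSO and discontinuous algorithms.

\subsection{Exact Confidence Sets}

For $a\in\R^2\setminus\{0\}$, define
\begin{equation}\label{eq:BA}
\begin{gathered}
 B:=\sum_{c\in[J]}M_{\omega_c}G_c,\qquad A_a:=G(I_{2n}-B)^{-1}M_a,\\
 \mathcal I_a:=\{s\in\R:\omega_c-s\gamma_ca\in\mathcal D\text{ for all }c\in[J]\}.
\end{gathered}
\end{equation}
The set $\mathcal I_a$ is a compact interval, and zero is almost surely in its interior. For a hypothesized value $g$ of $w'm_a$, let
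\begin{equation}\label{eq:pivot}
\begin{gathered}
 q_{a,g}(s):=\exp\left\{-s(w'\xi_a-g)-\tfrac12s^2w'\Sigma_aw\right\}\det(I_n+sA_a)\,\ind\{s\in\mathcal I_a\},\\
 U(a,g):=\frac{\int_{-\infty}^0q_{a,g}(s)\,ds}{\int_{-\infty}^\infty q_{a,g}(s)\,ds}.
\end{gathered}
\end{equation}
Evaluating $U$ takes the eigenvalues of $A_a$ and two one-dimensional integrals. The confidence set for $\beta(w)$ is
\begin{equation}\label{eq:set}
 \mathcal C:=\left\{b\in\R:\ \alpha/2\le U\big((1,-b)',0\big)\le1-\alpha/2\right\}.
\end{equation}

\begin{theorem}[Exact Inference with a Learned Instrument]\label{thm:exact}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:lip} hold. For every $n$, $J$, $m$, and rule $\gamma(\cdot)$:
\begin{enumerate}[(i)]
\item The conditional distribution of $(\xi,\omega_1,\dots,\omega_J)$ given $\txi$ depends on $m$ only through $w_c(\txi)'\Gamma$ and $w_c(\txi)'\Pi$, $c\in[J]$.
\item If $a\ne0$ is any Borel function of $\txi$, then $U(a,w'm_a)$ is uniformly distributed on $[0,1]$ conditional on $\txi$.
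\item Almost surely on the event $\{w'\Pi\ne0\}$,
\[
 \P\big(\beta(w)\in\mathcal C\mid\txi\big)=1-\alpha.
\]
If $\Gamma=\beta\Pi$, then $\P(\beta\in\mathcal C\mid\txi)=1-\alpha$ almost surely, including when $\Pi=0$.
\end{enumerate}
\end{theorem}

Part~(ii) also gives exact inference on the first stage. The function $g\mapsto U((0,1)',g)$ decreases continuously and strictly from one to zero. Inverting it gives an exact interval for $w'\Pi$, and hence for the strength of the instrument net of overfitting. Because all statements are conditional on the copy, they remain true if results are reported only when the copy passes a pretest. The proof does not use the fact that there are two equations. With a single equation, it gives exact inference on any Lipschitz learned contrast of a Gaussian mean.

In the homoskedastic model, $M_a=(\Omega a)\otimes I_n$, so $\Omega\omega_c$ is uniform on a Euclidean disc of radius $\kappa/J$. The copy can then be generated without knowing $\Omega$. If a confidence region for $\Omega$ with level $1-\alpha'$ is available, the union of the sets $\mathcal C$ over this region misses $\beta(w)$ with unconditional probability at most $\alpha+\alpha'$.

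\subsection{The Cost of the Perturbation}

Exact coverage alone is easy to obtain, for instance by ignoring the data in one of the two stages. We next show that both stages keep nearly all of the information. Let $\KL$ be the Kullback--Leibler divergence of the law of $\txi$ from the law of $\xi$, and let $\underline\sigma^2$ be the smallest eigenvalue of $\Sigma$.

\begin{theorem}[Cost to the First Stage]\label{thm:copy}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:lip} hold and $\norm{w_c(\cdot)}\le R$ for all $c\in[J]$. Put $\tau:=\kappa R$. Then $\norm{\txi-\xi}\le\tau$ and
\begin{equation}\label{eq:KL}
 \KL\le\tau^2\left\{\frac1{2\underline\sigma^2}+\frac2{R^2}\max_{c\in[J]}\E\norm{G_c}_F^2\right\}.
\end{equation}
For a truncated convex first stage, $\norm{G_c}_F^2/R^2\le d_c/\max\{R,\norm{\mu_c}\}^2$ almost surely, where $d_c$ and $\mu_c$ are evaluated at $\widetilde x$.
\end{theorem}

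For a convex first stage, the number of instruments enters only through $d_c/\norm{\mu_c}^2$, which is proportional to the reciprocal of a first-stage $F$ statistic. The data-processing inequality gives, for every Borel set $\mathcal E$,
\begin{equation}\label{eq:transfer}
 \P(\txi\in\mathcal E)\le\frac{\KL+\log2}{\log\{1/\P(\xi\in\mathcal E)\}}.
\end{equation}
Suppose that $\KL=O(\tau^2)$ and that some guarantee fails on the original data with probability $p_n\to0$. Then it also holds on the copy with probability approaching one whenever $\tau^2=o(\log(1/p_n))$. In particular, $\tau$ may diverge without changing the leading constant in the guarantee.

For the second stage, define
\[
 V_a:=w'\Sigma_aw+\tr(A_a^2),\qquad
 t(a,g):=\frac{w'\xi_a-g-\tr(A_a)}{\sqrt{V_a}},
\]
and let $\delta:=1-(J/\kappa)\max_c\norm{\omega_c}_\Sigma$ measure the distance of the draws from the boundary of $\mathcal D$. Since $\mathcal D$ is two-dimensional, $\P(\delta\le u)\le2Ju$ for $u\ge0$.

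\begin{theorem}[Cost to the Second Stage]\label{thm:normal}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:lip} hold. Almost surely, for every $a$ with $V_a>0$,
\begin{equation}\label{eq:normal}
 \sup_{g\in\R}\big|U(a,g)-\Phi\big(t(a,g)\big)\big|
 \le\frac{32\kappa\norm a_\Sigma^2\norm G_F^2}{V_a}
 +3\Phi\left(-\frac{\delta\kappa\sqrt{V_a}}{2J\norm a_\Sigma}\right).
\end{equation}
\end{theorem}

Every quantity on the right-hand side is observed. When $V_a$ is of order $R^2$ and $\norm G_F=O(R)$, the bound vanishes if $\kappa\to0$ and $\tau\to\infty$. Thus the perturbation should be large relative to a standard error and small relative to the length of the fitted instrument. The following conditions leave room for both requirements.

\begin{assumption}[Conditions for Asymptotic Length]\label{as:asy}
Along a sequence of models with $J$ fixed:
\begin{enumerate}[(i)]
\item The pairs $(y_i,x_i)$ are independent across $i$, and the eigenvalues of $\Sigma$ are bounded and bounded away from zero.
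\item Each candidate has the form \eqref{eq:trunc}. There are a constant $c_0>0$ and numbers $K_c\ge\rank(Z_c)$ such that $\E\norm{\mu_c(x)}\ge c_0\sqrt{K_c}$.
\item $\kappa\to0$, $\tau=\kappa R\to\infty$, and $R^2/K_c\to0$ for each $c\in[J]$.
\end{enumerate}
\end{assumption}

Part~(ii) holds for least squares on a growing number of instruments, whatever the value of $\Pi$. It holds with $K_c=n$ for any consistent first stage under strong identification. We say that $\mathcal C$ \emph{has standard error} $\se$ if there is a random $\widehat b$ such that, for each $\epsilon>0$ and with probability approaching one, $\mathcal C$ contains the interval $\widehat b\pm(z_\alpha-\epsilon)\se$ and is contained in $\widehat b\pm(z_\alpha+\epsilon)\se$.

\begin{corollary}[Length of the Exact Set]\label{cor:length}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:asy} hold. Then $\KL=O(\tau^2)$. Suppose also that $\gamma(\cdot)$ selects one candidate, whose fit and Jacobian at $\widetilde x$ are $\mu$ and $P$. If $|\mu'\Pi|/\norm\mu\to_p\infty$ and $\beta(\mu)=O_p(1)$, then $\mathcal C$ has standard error given by
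\begin{equation}\label{eq:se}
 \se^2=\frac{\mu'\Sigma_a\mu+\tr\{(P\Lambda_a)^2\}}{(\mu'\Pi)^2},\qquad a=(1,-\beta(\mu))',
\end{equation}
where $\Lambda_a:=\Cov(x,\xi_a)$ for nonrandom $a$.
\end{corollary}

In the homoskedastic model, put $\sigma_\varepsilon^2:=a'\Omega a$, $\sigma_{\varepsilon v}:=(\Omega a)_2$, $\sigma_v^2:=\Omega_{22}$, and $\rho:=\sigma_{\varepsilon v}/(\sigma_\varepsilon\sigma_v)$. For the LASSO, \eqref{eq:se} becomes
\begin{equation}\label{eq:seF}
 \se^2=\frac{\sigma_\varepsilon^2\norm\mu^2}{(\mu'\Pi)^2}\left(1+\frac{\rho^2}F\right),\qquad
 F:=\frac{\norm\mu^2}{\sigma_v^2d}.
\end{equation}
The first factor is the variance from applying $\mu$ to an independent replication of the entire sample. When $F\ge10$, the second factor lengthens the interval by less than five percent. Neither factor contains a charge for the search over candidates.

The assumptions of \citet{MNS} imply Assumption~\ref{as:asy}(i)--(ii) with $K_c=n$. By \eqref{eq:transfer}, if $\tau$ diverges slowly enough, their selection rule keeps its oracle property when it is computed on the copy. Their first-stage bounds carry over in the same way, and \eqref{eq:seF} is then asymptotic to the efficiency bound $\sigma_\varepsilon^2/\norm\Pi^2$. The exact set is therefore efficient when their assumptions hold, and it keeps its coverage when sparsity, strong identification, or constant effects fail.

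\subsection{Homoskedastic IV-LASSO}

With one candidate and homoskedastic errors, the LASSO needs no perturbation. When the penalty in \eqref{eq:convex} is a seminorm, convex duality gives
\begin{equation}\label{eq:dual}
 \mu(x)=x-\mathrm{proj}_{\mathcal K}(x)
\end{equation}
for a nonempty closed convex set $\mathcal K$. For the LASSO with penalty $\lambda\norm\pi_1$, this set is $\{u:\norm{Z'u}_\infty\le\lambda\}$. In this subsection, $\mu$, its Jacobian $P$, and $d$ are evaluated at the original $x$ unless an argument is shown. On $\{\mu\ne0\}$, let $u:=x-\mu$ be the residual and $\theta:=\mu/\norm\mu$ the direction of the fit.

\begin{prop}[Exact Distribution of IV-LASSO]\label{prop:lasso}
Suppose Assumption~\ref{as:gauss} holds with $\Sigma=\Omega\otimes I_n$ and the fit satisfies \eqref{eq:dual}. Condition on $\mu\ne0$ and on $(u,\theta)$.
\begin{enumerate}[(i)]
\item The pair $Y:=(\theta'y,\theta'x)'$ has density proportional to
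\begin{equation}\label{eq:lasso-density}
 j(Y_2-\theta'u)\,\varphi_\Omega\big(Y-(\theta'\Gamma,\theta'\Pi)'\big),\qquad Y_2>\theta'u,
\end{equation}
where $\varphi_\Omega$ is the $N(0,\Omega)$ density and $j(r):=r^{-1}\det\{I_n+(r-1)P(u+\theta)\}$. For the LASSO, $j(r)=r^{d-1}$.
\item Let $a\ne0$ be a function of $(u,\theta)$ and put $k:=(\Omega a)_2$. Define $U$ as in \eqref{eq:pivot}, with
\[
 q_{a,g}(s)=\exp\left\{-s(\mu'\xi_a-g)-\tfrac12s^2\norm\mu^2a'\Omega a\right\}
 \frac{\det(I_n+skP)}{1+sk}\,\ind\{1+sk>0\}.
\]
Then $U(a,\mu'm_a)$ is uniformly distributed on $[0,1]$.
\end{enumerate}
\end{prop}

The IV-LASSO estimator is $Y_1/Y_2$, so \eqref{eq:lasso-density} determines its conditional distribution for every dictionary and penalty. The number of instruments searched does not appear. When $\Gamma=\beta\Pi$ and $\varepsilon:=y-\beta x$, two integrations by parts in \eqref{eq:lasso-density} give
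\[
 \E[(\varepsilon'\mu)^2\mid u,\theta]=\sigma_\varepsilon^2\E[\norm\mu^2\mid u,\theta]+\sigma_{\varepsilon v}^2(d^2+d),
\]
because $\{r^2j(r)\}''=d(d+1)j(r)$. Averaging recovers the identity on which \citet{MNS} base their criterion.

\subsection{Discontinuous First Stages}

Post-LASSO, trees, and algorithms with internal tuning are not Lipschitz. They can be brought within Assumption~\ref{as:lip} by averaging over artificial noise. Let $f$ be any Borel map from $\R^{2n}$ to the unit ball of $\R^n$, such as a normalized vector of fitted values. For $\eta>0$ and $e\sim N(0,I_{2n})$, define
\begin{gather*}
 f_\eta(z):=\E[f(z+\eta e)],\qquad Q(z):=\Var\{f(z+\eta e)\},\\
 \chi(z):=\min\left\{1,\left[-\frac\eta{4R}\,\Phi^{-1}\!\left(\tfrac14\norm{Q(z)}_F^2\right)-1\right]_+\right\}.
\end{gather*}

\begin{prop}[Arbitrary Algorithms]\label{prop:box}
Let $w_1:=R\chi f_\eta$.
\begin{enumerate}[(i)]
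\item The map $w_1$ is one-Lipschitz, with $\norm{w_1}\le R$ and $\norm{Dw_1}_F\le R/\eta+1/2$ almost everywhere. Theorems~\ref{thm:exact}--\ref{thm:normal} therefore apply to it.
\item Suppose Assumption~\ref{as:gauss} holds, the eigenvalues of $\Sigma$ are bounded and bounded away from zero, $J=1$, $\gamma=1$, and $\eta$ is fixed. Suppose $\norm{f(\xi+\eta e)-\theta_n}\to_p0$ for nonrandom unit vectors $\theta_n$, with $e$ independent of $\xi$. If $R\to\infty$ slowly enough and $\kappa=R^{-1/2}$, then $\norm{w/R-\theta_n}\to_p0$. If also $|w'\Pi|/R\to_p\infty$ and $\beta(w)=O_p(1)$, then $\mathcal C$ has standard error $(w'\Sigma_aw)^{1/2}/|w'\Pi|$ with $a=(1,-\beta(w))'$.
\end{enumerate}
\end{prop}

The factor $\chi$ switches the instrument off where the algorithm is too unstable. Coverage is exact in every case, but the set is uninformative on that event. The result treats the averages over $e$ as computed without simulation error.

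\section{Many-Instrument Designs}\label{sec:many}

We now compare the exact set with other procedures in homoskedastic designs where the first stage cannot be estimated consistently.

\subsection{Comparison with Sample Splitting}

Consider least squares on $K\to\infty$ linearly independent instruments whose span contains $\Pi$, with $\norm\Pi^2/(K\sigma_v^2)\to F-1>0$. By the law of large numbers, $\norm\mu^2/(K\sigma_v^2)\to_pF$ and $\mu'\Pi/(K\sigma_v^2)\to_pF-1$. In units of $\sigma_\varepsilon^2/\{K\sigma_v^2(F-1)^2\}$, the squared standard error \eqref{eq:seF} is asymptotically $F+\rho^2$.

Data fission fits the first stage to $x+\eta\sigma_ve$ with $e\sim N(0,I_n)$, which replaces $F$ by $F+\eta^2$ in the limit of $\norm\mu^2$. Making $\xi_a$ independent of this training response multiplies its variance by $1+\rho^2/\eta^2$. The analogue of sample splitting divides $y$ as well and multiplies the variance by $1+1/\eta^2$. With the best $\eta$, the two squared standard errors are
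\begin{align*}
 \inf_\eta\,(F+\eta^2)(1+\rho^2/\eta^2)&=(\sqrt F+|\rho|)^2,\\
 \inf_\eta\,(F+\eta^2)(1+1/\eta^2)&=(\sqrt F+1)^2.
\end{align*}
At $F=10$ and $\rho=0.5$, these equal $13.4$ and $17.3$, against $10.25$ for the exact set.

\subsection{A Lower Bound}

The remaining term $\rho^2/F$ cannot be removed. Consider the LASSO on $n$ indicator instruments, as in a design where $(y_i,x_i)$ are the average outcome and treatment for judge $i$. Then $\mu(x)_i=f(x_i)$, where $f(s):=\mathrm{sign}(s)(|s|-\lambda)_+$. We fix $\Omega$ and $\lambda\ge0$, and $\lambda=0$ gives least squares.

Let $\nu$ be a distribution on $\R^2$ whose support is compact and has nonempty interior. Under $\P_\nu$, the pairs $(\Gamma_i,\Pi_i)$ are drawn independently from $\nu$. Define
\[
 h:=\E_\nu[f(x_i)\Pi_i],\qquad \beta_\nu:=\frac{\E_\nu[f(x_i)\Gamma_i]}h,\qquad
 V_\nu:=\sigma_\varepsilon^2\E_\nu[f(x_i)^2]+\sigma_{\varepsilon v}^2\P_\nu(|x_i|>\lambda),
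\]
with the error moments evaluated at $a=(1,-\beta_\nu)'$. Since $\E[f(x_i)\mid\Pi_i]$ has the sign of $\Pi_i$, we have $h>0$.

\begin{theorem}[No Valid Interval Is Shorter]\label{thm:lower}
In this design, as $n\to\infty$:
\begin{enumerate}[(i)]
\item Let $J=1$, $\gamma=1$, $\kappa\to0$, $\kappa R\to\infty$, and $R^2/n\to0$. Then $w$ is a positive multiple of $\mu(x)$, and under $\P_\nu$ the exact set $\mathcal C$ has standard error $h^{-1}\sqrt{V_\nu/n}$.
\item Let $\mathcal C_n$ be possibly randomized intervals such that
\[
 \limsup_{n\to\infty}\,\sup_m\,\P_m\big(\mu(x)'\Pi\ne0,\ \beta(\mu(x))\notin\mathcal C_n\big)\le\alpha.
\]
If the half-length of $\mathcal C_n$ is at most $\{\ell+o_p(1)\}/\sqrt n$ under $\P_\nu$ for a constant $\ell$, then $\ell\ge z_\alpha\sqrt{V_\nu}/h$.
\end{enumerate}
\end{theorem}

The competitors in part~(ii) need only unconditional and asymptotic coverage, and they may be designed with knowledge of $\nu$. In this design, exact conditional coverage therefore has no first-order cost. The bound relies on heterogeneity. A procedure that imposes $\Gamma=\beta\Pi$, such as limited information maximum likelihood, can be more precise when that restriction is true. The proof follows the approach of \citet{Zhang} to information bounds for random sums.

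\appendix

\section{Notation and Preliminary Reductions}\label{app:prelim}

In asymptotic arguments, $C$ denotes a finite constant that may differ between occurrences. We write $\omega:=(\omega_1,\dots,\omega_J)$ and let $p$ be the $N(m,\Sigma)$ density.

\paragraph{Change of variables.}
Let $T$ be a bijection of a Euclidean space such that $T$ and $T^{-1}$ are Lipschitz. By Rademacher's theorem and the area formula \citep[Chapter~3]{EG}, $T$ is differentiable almost everywhere and
\begin{equation}\label{eq:area}
 \int\phi(Tz)\,|\det DT(z)|\,dz=\int\phi(z)\,dz
\end{equation}
for every Borel $\phi\ge0$. If $T$ is differentiable at $z$, the Lipschitz bound on $T^{-1}$ implies that $DT(z)$ is invertible and that $T^{-1}$ has derivative $DT(z)^{-1}$ at $Tz$.

\paragraph{The density of the copy.}
For $\omega\in\mathcal D^J$, define
\[
 T_\omega z:=z-\sum_{c\in[J]}M_{\omega_c}w_c(z),\qquad
 B(\omega,z):=\sum_{c\in[J]}M_{\omega_c}Dw_c(z).
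\]
The second expression is defined for $z$ outside a null set that does not depend on $\omega$. Since $\sum_c\norm{M_{\omega_c}}\le\kappa$, the map $T_\omega$ differs from the identity by a $\kappa$-Lipschitz map. It is therefore a bijection with Lipschitz inverse. Moreover, $\norm{B(\omega,z)}\le\kappa<1$, so $\det\{I-B(\omega,z)\}>0$. Equation~\eqref{eq:copy} says that $\xi=T_\omega\txi$. By \eqref{eq:area}, the density of $\txi$ given $\omega$ is
\begin{equation}\label{eq:density}
 z\mapsto p(T_\omega z)\det\{I-B(\omega,z)\}.
\end{equation}

\paragraph{Pivots along a line.}
If a random vector $X$ has Lebesgue density $\phi$ and $v\ne0$ is nonrandom, then
\begin{equation}\label{eq:line}
 \frac{\int_{-\infty}^0\phi(X+sv)\,ds}{\int_{-\infty}^\infty\phi(X+sv)\,ds}
 \quad\text{is uniformly distributed on }[0,1].
\end{equation}
Indeed, this ratio is the conditional distribution function of $v'X$, given the component of $X$ orthogonal to $v$, evaluated at $v'X$. That distribution function is continuous.

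\section{Proofs of Theorems~\ref{thm:exact}--\ref{thm:normal} and Corollary~\ref{cor:length}}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\emph{Step 1: Part (i).}
Since $\omega$ is uniform on $\mathcal D^J$, \eqref{eq:density} shows that its conditional density given $\txi=z$ is proportional to
\[
 \phi_z(\omega):=p(T_\omega z)\det\{I-B(\omega,z)\}\,\ind\{\omega\in\mathcal D^J\}.
\]
The identity $M_a'\Sigma^{-1}=a'\otimes I_n$ gives
\[
 m'\Sigma^{-1}T_\omega z=m'\Sigma^{-1}z-\sum_{c\in[J]}\{\omega_{c1}w_c(z)'\Gamma+\omega_{c2}w_c(z)'\Pi\}.
\]
This is the only term of $\log p(T_\omega z)$ involving both $m$ and $\omega$. Terms that do not involve $\omega$ cancel when $\phi_z$ is normalized. Since $\xi=T_\omega z$ is a function of $\omega$ given $\txi=z$, part~(i) follows.

\emph{Step 2: Part (ii).}
Given $\txi=z$, the quantities $a$, $\gamma$, $w$, and $G$ are fixed. Let $v:=-(\gamma_1a,\dots,\gamma_Ja)$, which is nonzero. By linearity of $a\mapsto M_a$,
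\begin{equation}\label{eq:shift}
 T_{\omega+sv}z=\xi+sM_aw,\qquad B(\omega+sv,z)=B-sM_aG,
\end{equation}
and $\omega+sv\in\mathcal D^J$ if and only if $s\in\mathcal I_a$. Using $M_a'\Sigma^{-1}(\xi-m)=\xi_a-m_a$ and $M_a'\Sigma^{-1}M_a=\Sigma_a$, we have
\[
 \frac{p(\xi+sM_aw)}{p(\xi)}=\exp\left\{-s(w'\xi_a-w'm_a)-\tfrac12s^2w'\Sigma_aw\right\}.
\]
Sylvester's identity $\det(I+XY)=\det(I+YX)$ gives
\[
 \frac{\det(I-B+sM_aG)}{\det(I-B)}=\det\{I_{2n}+s(I-B)^{-1}M_aG\}=\det(I_n+sA_a).
\]
Hence $\phi_z(\omega+sv)/\phi_z(\omega)=q_{a,g}(s)$ at $g=w'm_a$. Applying \eqref{eq:line} to the conditional law of $\omega$ proves part~(ii).

\emph{Step 3: Part (iii).}
For fixed $m$, both $\{w'\Pi\ne0\}$ and $\beta(w)$ are determined by $\txi$. On this event, $a=(1,-\beta(w))'$ satisfies $w'm_a=0$. Thus $\beta(w)\in\mathcal C$ if and only if $U(a,w'm_a)\in[\alpha/2,1-\alpha/2]$, and part~(ii) applies. If $\Gamma=\beta\Pi$, take $a=(1,-\beta)'$, for which $m_a=0$.
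\end{proof}

\subsection{Proof of Theorem~\ref{thm:copy}}

\begin{proof}
The bound $\norm{\txi-\xi}\le\kappa R$ is immediate from \eqref{eq:copy}. By convexity, $\KL\le\E[\KL_\omega]$, where $\KL_\omega$ is the divergence of the law of $\txi$ given $\omega$ from the law of $\xi$.

Fix $\omega$ and write $\txi=\xi+\Delta(\xi)$. The map $\Delta$ is Lipschitz and bounded by $\tau$, and $D\Delta(\xi)=(I-B)^{-1}-I$ almost surely. By \eqref{eq:density}, the log likelihood ratio at $\txi$ is
\[
 \log\frac{p(\xi)\det(I-B)}{p(\xi+\Delta)}
 =\Delta'\Sigma^{-1}(\xi-m)+\tfrac12\Delta'\Sigma^{-1}\Delta+\log\det(I-B).
\]
By Gaussian integration by parts, the first term has the same expectation as $\tr(D\Delta)$. The second is at most $\tau^2/(2\underline\sigma^2)$. Since $|\tr(B^k)|\le\kappa^{k-2}\norm B_F^2$ for $k\ge2$, and $\kappa\le1/2$,
\[
 \tr(D\Delta)+\log\det(I-B)=\sum_{k\ge2}\left(1-\frac1k\right)\tr(B^k)\le2\norm B_F^2.
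\]
Finally, $\norm B_F\le(\kappa/J)\sum_c\norm{G_c}_F$, so that $\E\norm B_F^2\le\kappa^2\max_c\E\norm{G_c}_F^2$. Averaging over $\omega$ gives \eqref{eq:KL}.

For the truncated fit \eqref{eq:trunc}, the derivative with respect to $y$ is zero. The derivative with respect to $x$ is $P_c$ almost everywhere on $\{\norm{\mu_c}\le R\}$. Almost everywhere on the complement, it is
\begin{equation}\label{eq:truncjac}
 \frac R{\norm{\mu_c}}\left(I_n-\frac{\mu_c\mu_c'}{\norm{\mu_c}^2}\right)P_c.
\end{equation}
The last claim follows from $\norm{P_c}_F^2\le\tr(P_c)=d_c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{proof}
\emph{Step 1: The curvature of $\log q_{a,g}$ is nearly constant.}
For $s\in\mathcal I_a$, let $B_s:=B-sM_aG$. By \eqref{eq:shift}, $\norm{B_s}\le\kappa$, and hence $\norm{(I-B_s)^{-1}-I}\le2\kappa\le1$. The matrix
\[
 A(s):=A_a(I_n+sA_a)^{-1}=G(I-B_s)^{-1}M_a
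\]
therefore satisfies
\begin{equation}\label{eq:As}
 \norm{A(s)-GM_a}_F\le2\kappa\norm a_\Sigma\norm G_F,\qquad
 \norm{A(s)}_F\le2\norm a_\Sigma\norm G_F.
\end{equation}
The first two derivatives of $\log\det(I_n+sA_a)$ are $\tr\{A(s)\}$ and $-\tr\{A(s)^2\}$. By \eqref{eq:As} and Cauchy--Schwarz,
\[
 |\tr\{A(s)^2\}-\tr(A_a^2)|=|\tr[\{A(s)-A(0)\}\{A(s)+A(0)\}]|
 \le16\kappa\norm a_\Sigma^2\norm G_F^2.
\]

\emph{Step 2: Standardization.}
Put $u:=s\sqrt{V_a}$. By Step~1, on $\sqrt{V_a}\,\mathcal I_a$ we can write
\[
 \log q_{a,g}=-t(a,g)u-\tfrac12u^2+r(u),
\]
where $r(0)=r'(0)=0$ and $|r''|\le\epsilon:=16\kappa\norm a_\Sigma^2\norm G_F^2/V_a$. Since $|\gamma_c|\le1$, the interval $\sqrt{V_a}\,\mathcal I_a$ contains $[-b,b]$ with $b:=\delta\kappa\sqrt{V_a}/(J\norm a_\Sigma)$. Lemma~\ref{lem:compare} now gives \eqref{eq:normal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:length}}

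\begin{proof}
\emph{Step 1: $\KL=O(\tau^2)$.}
The function $\norm{\mu_c(x)}$ is one-Lipschitz, so Gaussian concentration and Assumption~\ref{as:asy}(ii) give $\P(\norm{\mu_c(x)}<c_0\sqrt{K_c}/2)\le e^{-K_c/C}$. Since $\norm{\widetilde x-x}\le\tau\le R=o(\sqrt{K_c})$, outside this event we eventually have
\[
 \norm{\mu_c(\widetilde x)}\ge c_0\sqrt{K_c}/4>R,\qquad \norm{G_c}_F^2\le16R^2/c_0^2.
\]
Here we used Theorem~\ref{thm:copy} and $d_c\le K_c$. On the exceptional event, $\norm{G_c}_F^2\le K_c$. Thus $\E\norm{G_c}_F^2\le CR^2$, and \eqref{eq:KL} proves the claim.

\emph{Step 2: The variance $V_a$.}
Work outside the exceptional events, whose probability tends to zero. With $\theta:=\mu/\norm\mu$, \eqref{eq:truncjac} gives $GM_a=(R/\norm\mu)(I-\theta\theta')P\Lambda_a$. Removing the factor $I-\theta\theta'$ changes the trace of the square of this matrix by at most $3(R/\norm\mu)^2\norm{\Lambda_a}^2$. By \eqref{eq:As}, $|\tr(A_a^2)-\tr\{(GM_a)^2\}|\le C\kappa R^2\norm a^2$. Therefore, uniformly in $a$,
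\[
 \frac{V_a}{R^2}=\frac{\mu'\Sigma_a\mu+\tr\{(P\Lambda_a)^2\}}{\norm\mu^2}+o(1)\norm a^2.
\]
Independence across observations makes $\Lambda_a$ diagonal, so $\tr\{(P\Lambda_a)^2\}=\norm{P^{1/2}\Lambda_aP^{1/2}}_F^2\ge0$. The leading term is thus at least $\underline\sigma^2\norm a^2$. Lemma~\ref{lem:fieller} applies, and $w=R\mu/\norm\mu$ gives \eqref{eq:se}.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}[Comparison with the Normal Distribution]\label{lem:compare}
Let $\mathcal I$ be a compact interval containing $[-b,b]$, with $b>0$. Let $r$ be twice continuously differentiable on $\mathcal I$, with $r(0)=r'(0)=0$ and $|r''|\le\epsilon$. If $S$ has density proportional to $\exp\{-tu-u^2/2+r(u)\}$ on $\mathcal I$, then, for every $t\in\R$,
\[
 |\P(S\le0)-\Phi(t)|\le2\epsilon+3\Phi(-b/2).
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1/2$. For $\vartheta\in[0,1]$, let $\P_\vartheta$ be the law obtained by replacing $r$ with $\vartheta r$. Its log density has second derivative at most $-1/2$, so its variance is at most $2$ \citep[Theorem~4.1]{BL}. Let $S$ and $S'$ be independent draws from $\P_\vartheta$. Since $|r(u)|\le\epsilon u^2/2$, and $S^2+S'^2\le(S-S')^2$ when $S\le0<S'$,
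\begin{align*}
 \left|\frac{d}{d\vartheta}\P_\vartheta(S\le0)\right|
 &=\big|\Cov_\vartheta\big(\ind\{S\le0\},r(S)\big)\big|
 =\big|\E_\vartheta[\ind\{S\le0<S'\}\{r(S)-r(S')\}]\big|\\
 &\le\frac\epsilon2\,\E_\vartheta[\ind\{S<S'\}(S-S')^2]=\frac\epsilon2\Var_\vartheta(S)\le\epsilon.
\end{align*}
It remains to treat $\P_0$, which is $N(-t,1)$ conditioned on $\mathcal I$. If $|t|\le b/2$, the conditioning removes mass at most $2\Phi(-b/2)$, so $|\P_0(S\le0)-\Phi(t)|\le2\Phi(-b/2)$. Both $\P_0(S\le0)$ and $\Phi(t)$ increase with $t$. For $t>b/2$, both therefore lie in $[1-3\Phi(-b/2),1]$. The case $t<-b/2$ is symmetric.
\end{proof}

\begin{lemma}[Shape of the Exact Set]\label{lem:fieller}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:lip} hold, $J$ is fixed, $\norm\Sigma\le C$, $\norm w\le R$, $\kappa\to0$, and $\kappa R\to\infty$. Suppose that, with probability approaching one, $\norm G_F\le CR$ and $V_a\ge R^2\norm a^2/C$ for all $a$. If $|w'\Pi|/R\to_p\infty$ and $\beta(w)=O_p(1)$, then $\mathcal C$ has standard error $\sqrt{V_a}/|w'\Pi|$ with $a=(1,-\beta(w))'$.
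\end{lemma}

\begin{proof}
Since $1/\delta=O_p(1)$, Theorem~\ref{thm:normal} gives
\begin{equation}\label{eq:unif}
 \sup_{a\ne0,\,g}|U(a,g)-\Phi(t(a,g))|\to_p0.
\end{equation}
By \eqref{eq:As}, we also have $V_a\le CR^2\norm a^2$ with probability approaching one. The statistic $w'\xi_a-\tr(A_a)$ is linear in $a$, and we write it as $a_1L_1+a_2L_2$. Theorem~\ref{thm:exact}(ii) and \eqref{eq:unif}, applied to the two coordinate vectors, give $L_1=w'\Gamma+O_p(R)$ and $L_2=w'\Pi+O_p(R)$. Hence $L_2/(w'\Pi)\to_p1$ and $\widehat b:=L_1/L_2=\beta(w)+o_p(1)$.

Write $V(b)$ for $V_a$ at $a=(1,-b)'$. By \eqref{eq:unif}, for each $\epsilon>0$ and with probability approaching one, $\mathcal C$ lies between the two sets
\[
 \left\{b:|b-\widehat b|\le(z_\alpha\mp\epsilon)\sqrt{V(b)}/|L_2|\right\}.
\]
On the larger set, $|b-\widehat b|\le C(R/|L_2|)(1+|b|)$, which forces $b=\beta(w)+o_p(1)$ uniformly. The quadratic $V(b)/R^2$ has bounded coefficients and is bounded away from zero. Thus $V(b)/V(\beta(w))\to_p1$ uniformly on any shrinking neighborhood of $\beta(w)$, and the result follows.
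\end{proof}

\section{Proofs of Propositions~\ref{prop:lasso} and~\ref{prop:box}}

\subsection{Proof of Proposition~\ref{prop:lasso}}

\begin{proof}
\emph{Step 1: Scaling the fit.}
For $t>0$, let $S_tx:=x+(t-1)\mu(x)$. Points on the outward ray from $\mathrm{proj}_{\mathcal K}(x)$ through $x$ have the same projection onto $\mathcal K$. Therefore
\begin{equation}\label{eq:ray}
 \mu(S_tx)=t\mu(x),\qquad S_sS_t=S_{st},
\end{equation}
and $S_t$ is a Lipschitz bijection with Lipschitz inverse $S_{1/t}$. It preserves $(u,\theta)$.

Let $\mathcal O$ be the set of $x\notin\mathcal K$ at which $\mu$ is differentiable. For $t\ne1$, differentiability of $\mu$ at a point is equivalent to that of $S_t$. By the remark after \eqref{eq:area}, $S_t\mathcal O=\mathcal O$. On $\mathcal O$, the Jacobian determinant $\mathcal J(t,x):=\det\{I+(t-1)P(x)\}$ does not vanish for $t>0$ and equals one at $t=1$, so it is positive. The chain rule gives
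\begin{equation}\label{eq:cocycle}
 \mathcal J(st,x)=\mathcal J(s,S_tx)\mathcal J(t,x).
\end{equation}
Differentiating \eqref{eq:ray} at $t=1$ gives $P\mu=\mu$, so $\mathcal J(t,x)/t$ is a polynomial in $t$.

\emph{Step 2: The conditional law of $\norm\mu$.}
Let $p_x$ be the density of $x$. For Borel $\phi\ge0$, define on $\mathcal O$
\[
 N(x):=\int_0^\infty p_x(S_tx)\mathcal J(t,x)\frac{dt}t,\qquad
 \bar\phi(x):=\frac1{N(x)}\int_0^\infty\phi(S_tx)p_x(S_tx)\mathcal J(t,x)\frac{dt}t.
\]
By Step~1, $0<N<\infty$. By \eqref{eq:cocycle}, $N(x)=\mathcal J(t,x)N(S_tx)$ and $\bar\phi(S_tx)=\bar\phi(x)$. In particular, $\bar\phi(x)=\bar\phi(u+\theta)$. Let $\psi\ge0$ be any Borel function of $(u,\theta)$. Substituting $z=S_tx$ by \eqref{eq:area}, and then replacing $t$ by $1/t$, we obtain
\begin{align*}
 \int_{\mathcal O}\psi\,\bar\phi\,p_x\,dx
 &=\int_{\mathcal O}\psi(z)\phi(z)p_x(z)\int_0^\infty\frac{p_x(S_tz)}{N(S_tz)}\frac{dt}t\,dz\\
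 &=\int_{\mathcal O}\psi(z)\phi(z)p_x(z)\int_0^\infty\frac{p_x(S_tz)\mathcal J(t,z)}{N(z)}\frac{dt}t\,dz
 =\int_{\mathcal O}\psi\,\phi\,p_x\,dz.
\end{align*}
Thus $\E[\phi(x)\mid u,\theta]=\bar\phi(u+\theta)$. Since $S_r(u+\theta)=u+r\theta$, the conditional density of $r=\norm\mu$ is proportional to $j(r)p_x(u+r\theta)$, and hence to
\[
 j(r)\exp\left\{-\frac{(\theta'u+r-\theta'\Pi)^2}{2\Omega_{22}}\right\},\qquad r>0.
\]
By \eqref{eq:cocycle},
\begin{equation}\label{eq:jratio}
 j(t\norm\mu)/j(\norm\mu)=\mathcal J(t,x)/t.
\end{equation}
For the LASSO, $P$ is almost surely a projection of rank $d$, so $\mathcal J(t,x)=t^d$. Since $j(1)=1$, this gives $j(r)=r^{d-1}$.

\emph{Step 3: Parts (i) and (ii).}
We have $Y_2=\theta'u+r$. With $b_0:=\Omega_{12}/\Omega_{22}$, the law of $Y_1$ given $x$ is normal with mean $\theta'\Gamma+b_0(Y_2-\theta'\Pi)$ and variance $\Omega_{11}-b_0^2\Omega_{22}$. Multiplying the two densities gives \eqref{eq:lasso-density}.

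For part~(ii), apply \eqref{eq:line} to this density with $v=\Omega a$, and rescale the variable of integration by $\norm\mu$. The shift $Y\mapsto Y+s\norm\mu\Omega a$ multiplies $r$ by $1+sk$. By \eqref{eq:jratio}, it multiplies $j$ by $\det(I_n+skP)/(1+sk)$. It multiplies the Gaussian factor by $\exp\{-s\mu'(\xi_a-m_a)-s^2\norm\mu^2a'\Omega a/2\}$. The product is $q_{a,g}(s)$ at $g=\mu'm_a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:box}}

\begin{proof}
\emph{Step 1: $R\chi$ is $\frac12$-Lipschitz.}
Let $f_k:=f(z+\eta e_k)$ for four independent copies $e_k$ of $e$. Then
\[
 \varsigma(z):=\tfrac14\norm{Q(z)}_F^2=\E\left[\tfrac1{16}\{(f_1-f_2)'(f_3-f_4)\}^2\right].
\]
The integrand lies in $[0,1]$, and $\varsigma\le1/4$ because $\tr(Q)\le1$. If $\varsigma$ vanishes at one point, then $f$ is almost everywhere constant, $\chi\equiv1$, and part~(i) is trivial. Otherwise, moving $z$ to $z'$ shifts the mean of the stacked Gaussian vector $(z+\eta e_k)_{k\le4}$ by a vector of length $2\norm{z-z'}$. As in \citet{Cohen}, the Neyman--Pearson lemma gives
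\[
 \Phi^{-1}\{\varsigma(z')\}\le\Phi^{-1}\{\varsigma(z)\}+2\norm{z-z'}/\eta.
\]
The claim follows from the definition of $\chi$.

\emph{Step 2: Part (i).}
The map $f_\eta$ is smooth, with $Df_\eta(z)=\eta^{-1}\Cov\{f(z+\eta e),e\}$. Since the variance of a linear projection is at most the total variance, $Q/\eta^2-Df_\eta Df_\eta'$ is positive semidefinite. Therefore
\begin{equation}\label{eq:Df}
 \norm{Df_\eta}_F^2\le\frac{\tr(Q)}{\eta^2}\le\frac1{\eta^2},\qquad
 \norm{Df_\eta}\le\frac{\sqrt2\,\varsigma^{1/4}}\eta.
\end{equation}
Put $L:=4R/\eta$. Where $\chi>0$, we have $\varsigma<\Phi(-L)\le e^{-L^2/2}$, so that
\[
 R\norm{Df_\eta}\le\frac{\sqrt2}4Le^{-L^2/8}\le\frac{\sqrt2}2e^{-1/2}<\frac12.
\]
Almost everywhere, $Dw_1=R\chi Df_\eta+f_\eta\nabla(R\chi)'$. The second term has rank at most one and norm at most $1/2$. This proves part~(i).

\emph{Step 3: Part (ii).}
Let $\varrho(z):=\E\norm{f(z+\eta e)-\theta_n}^2=\tr\{Q(z)\}+\norm{f_\eta(z)-\theta_n}^2$. By bounded convergence, $\E[\varrho(\xi)]\to0$. For each fixed $R\ge4$, part~(i) and Theorem~\ref{thm:copy} show that $\KL$ is bounded, so $\varrho(\txi)\to_p0$ by \eqref{eq:transfer}. A diagonal argument gives $\varrho(\txi)^2/\Phi(-8R/\eta)\to_p0$ when $R\to\infty$ slowly enough. Since $\varsigma\le\varrho^2/4$, with probability approaching one $\chi$ equals one on a neighborhood of $\txi$. It follows that $\norm{w/R-\theta_n}\to_p0$ and, by \eqref{eq:Df}, that $\norm G_F=o_p(R)$. Then \eqref{eq:As} gives $V_a=w'\Sigma_aw+o_p(R^2)\norm a^2$ uniformly in $a$, and Lemma~\ref{lem:fieller} completes the proof.
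\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: Part (i).}
With $J=1$ and $\Sigma=\Omega\otimes I_n$, \eqref{eq:copy} gives $x=\widetilde x-s\mu(\widetilde x)$ for a scalar $s$ with $|s|\le\kappa$. By \eqref{eq:ray}, $\mu(x)=(1-s)\mu(\widetilde x)$. The fits at $x$ and $\widetilde x$ therefore have the same direction and support, and the ratio of their lengths tends to one. For every $m$,
\[
 \E\norm{\mu(x)}\ge n^{-1/2}\sum_i\E|f(x_i)|\ge\sqrt n\,\E|f(x_1-\Pi_1)|,
\]
because $|f|$ is even and convex. Thus Assumption~\ref{as:asy} holds with $K_1=n$. Under $\P_\nu$, the averages $\norm{\mu(x)}^2/n$, $\mu(x)'\Pi/n$, $\mu(x)'\Gamma/n$, and $d/n$ converge almost surely to $\E_\nu[f(x_i)^2]$, $h$, $h\beta_\nu$, and $\P_\nu(|x_i|>\lambda)$. Applying Corollary~\ref{cor:length} conditional on the means proves part~(i).

\emph{Step 2: A linear representation.}
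From now on, $a=(1,-\beta_\nu)'$ and expectations are under $\P_\nu$. Write $m_i:=(\Gamma_i,\Pi_i)$ and $\xi_i:=(y_i,x_i)$, and define
\[
 \zeta_i:=f(x_i)(\xi_{a,i}-m_{a,i})-\sigma_{\varepsilon v}f'(x_i).
\]
For $v\sim N(0,\sigma_v^2)$ and Lipschitz $\phi$, the variable $v\phi(v)-\sigma_v^2\phi'(v)$ has mean zero and variance $\sigma_v^2\E[\phi(v)^2]+\sigma_v^4\E[\phi'(v)^2]$ \citep[Theorem~2.1]{BZ21}. The error $\xi_{a,i}-m_{a,i}$ is $(\sigma_{\varepsilon v}/\sigma_v^2)(x_i-\Pi_i)$ plus an independent centered normal variable. Hence $\E[\zeta_i\mid m_i]=0$ and $\E[\zeta_i^2]=V_\nu$.

Put $\bar\zeta_i:=\E[\zeta_i\mid\xi_i]$ and $Z_n^\circ:=n^{-1/2}\sum_i(\zeta_i-\bar\zeta_i)$. Since $\E[f(x_i)m_{a,i}]=0$ by the definition of $\beta_\nu$,
\begin{equation}\label{eq:linear}
 h\sqrt n\{\beta(\mu(x))-\beta_\nu\}=\frac1{\sqrt n}\sum_if(x_i)m_{a,i}+o_p(1)=W_n-Z_n^\circ+o_p(1),
\end{equation}
where $W_n:=n^{-1/2}\sum_i\{f(x_i)\xi_{a,i}-\sigma_{\varepsilon v}f'(x_i)-\bar\zeta_i\}$ is a function of the data. Let $\widehat b_n$ be the midpoint of $\mathcal C_n$, or zero if it has none, and put $X_n:=W_n-h\sqrt n(\widehat b_n-\beta_\nu)$. By \eqref{eq:linear} and the bound on the half-length, coverage implies
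\begin{equation}\label{eq:cover}
 |Z_n^\circ-X_n|\le h\ell+o_p(1).
\end{equation}

\emph{Step 3: A nearly least favorable direction.}
For a bounded function $\psi$ with $\E[\psi(m_i)]=0$, write $\bar\psi_i:=\E[\psi(m_i)\mid\xi_i]$. Such conditional expectations are dense among the centered square-integrable functions of $\xi_i$. To see this, let $\phi(\xi_i)$ be centered and orthogonal to all of them. Then $\E[\phi(\xi_i)\mid m_i]=0$ for $\nu$-almost every $m_i$. The set of means at which $\phi$ is integrable is convex and has full $\nu$-measure, so it contains the interior of the support of $\nu$. On that open set, the Gaussian mean of $\phi$ is continuous and vanishes on a dense subset, so it vanishes identically. Completeness of the Gaussian location family gives $\phi=0$.

Fix $\epsilon>0$. Since $\bar\zeta_i$ is centered, we can therefore choose $\psi$ such that
\begin{equation}\label{eq:lf}
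 \iota:=\E[\bar\psi_i^2]>0,\qquad k:=\E[\bar\zeta_i\bar\psi_i],\qquad
 k^2/\iota\ge\E[\bar\zeta_i^2]-\epsilon.
\end{equation}
The variance of $\zeta_i-\bar\zeta_i$ is $V^\circ:=V_\nu-\E[\bar\zeta_i^2]$. Its covariance with $\psi(m_i)-\bar\psi_i$ is $-k$, because $\E[\zeta_i\psi(m_i)]=0$.

\emph{Step 4: The limit experiment.}
Let $\bar\Psi_n:=n^{-1/2}\sum_i\bar\psi_i$ and $\Psi_n^\circ:=n^{-1/2}\sum_i\{\psi(m_i)-\bar\psi_i\}$. Conditional on the data and on any randomization in $\mathcal C_n$, the pair $(Z_n^\circ,\Psi_n^\circ)$ is a normalized sum of independent centered vectors. Its conditional covariance converges by the law of large numbers, and its conditional Lindeberg sums tend to zero in mean. Its conditional law thus converges in probability to a fixed normal law. Along a subsequence, we therefore have
\[
 (\bar\Psi_n,X_n,Z_n^\circ,\Psi_n^\circ)\to_d(\bar\Psi,X,Z^\circ,\Psi^\circ),
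\]
where $X$ takes values in $[-\infty,\infty]$, $\bar\Psi\sim N(0,\iota)$, and $(Z^\circ,\Psi^\circ)$ is centered normal and independent of $(\bar\Psi,X)$.

For $t\in\R$ and large $n$, let $\P_{n,t}$ draw the means independently from $(1+t\psi/\sqrt n)\,d\nu$. Its log likelihood ratio with respect to $\P_\nu$ is $t(\bar\Psi_n+\Psi_n^\circ)-t^2\E[\psi(m_i)^2]/2+o_p(1)$, so $\P_{n,t}$ is contiguous to $\P_\nu$. By Le Cam's third lemma \citep[Theorem~6.6]{vdV}, the limit law $\P_t$ under $\P_{n,t}$ is the preceding limit law tilted by $\exp\{t(\bar\Psi+\Psi^\circ)\}$. Under $\P_t$, we have $\bar\Psi\sim N(t\iota,\iota)$, the law of $X$ given $\bar\Psi$ does not depend on $t$, and $Z^\circ\sim N(-tk,V^\circ)$ is independent of both.

Each $\P_{n,t}$ is a mixture over $m$, and $\P_{n,t}(\mu(x)'\Pi=0)\to0$. The coverage probability of $\mathcal C_n$ under $\P_{n,t}$ is therefore at least $1-\alpha-o(1)$. By contiguity, \eqref{eq:cover}, and the portmanteau theorem,
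\[
 \P_t(|Z^\circ-X|\le h\ell)\ge1-\alpha\qquad\text{for every }t\in\R.
\]

\emph{Step 5: Part (ii).}
Draw $t$ from $N(0,T^2)$. Given $(\bar\Psi,X)$, the variable $t$ is normal with variance $1/(\iota+T^{-2})$, and hence $Z^\circ$ is normal with variance $V^\circ+k^2/(\iota+T^{-2})$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Averaging the last display over $t$ therefore gives
\[
 h\ell\ge z_\alpha\left(V^\circ+\frac{k^2}{\iota+T^{-2}}\right)^{1/2}.
\]
Letting $T\to\infty$ and using \eqref{eq:lf}, we obtain $(h\ell)^2\ge z_\alpha^2(V_\nu-\epsilon)$. Since $\epsilon$ was arbitrary, part~(ii) follows.
\end{proof}

\end{document}
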